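# A Short Proof of the Strong Convergence of the Priestley–Chao Estimate

Claude

*Autonomous unpublished manuscript*

## Summary

Benedetti (1977) proved that the Priestley–Chao regression estimate converges with probability one at each interior point. To the conditions for convergence in probability she added a finite fourth moment and a monotonicity condition on the kernel. We give a short, self-contained proof which needs neither addition. A finite variance suffices when the errors form one i.i.d. sequence, and a finite third absolute moment when they may be redrawn for each sample size. The same treatment of the weights gives her theorem on asymptotic normality without its third moment.

*Keywords:* FIXED DESIGN REGRESSION; KERNEL ESTIMATES; STRONG CONSISTENCY; WEIGHTED SUMS

## 1. Introduction

When no parametric form is available for a regression function $g$, its value at $x$ may be estimated by averaging the responses observed near $x$. Priestley and Chao (1972) proposed such an average for fixed design points and showed that it converges in probability. Benedetti (1977) obtained convergence with probability one. Later work treats related estimates (Gasser and Müller, 1979; Cheng and Lin, 1981), general weights (Georgiev, 1988) and dependent errors (He, 2019).

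Benedetti's proof has three parts. The bias is handled by quoting the theorem of Priestley and Chao. The sum of the squared weights is handled by a limit theorem for Riemann sums of powers of the kernel, proved in her dissertation. A fourth moment bound then allows the Borel–Cantelli lemma to be applied.

In this paper one elementary comparison of the weights replaces both quoted results. No Riemann sum for the squared kernel is needed, because the sum of the squared weights is at most the largest weight times the total weight. The random part is treated by squaring it and noting that the cross terms are orthogonal. The proof of strong convergence uses no limit theorem other than monotone and dominated convergence.

## 2. The Estimate and Benedetti's Theorem

For each $n$, let $0=x_0\le x_1\le\dots\le x_n\le x_{n+1}=1$ be fixed points, which may depend on $n$. We observe

$$Y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

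where the errors are independent and have a common distribution, not depending on $n$, with mean zero and variance $\sigma^2<\infty$. For a kernel $K$ and a bandwidth $h=h_n>0$, the estimate at a fixed $x\in(0,1)$ is

$$g_n(x)=\sum_{i=1}^n a_{ni}Y_i,\qquad a_{ni}=\frac{x_i-x_{i-1}}{h}\,K\!\left(\frac{x-x_i}{h}\right).$$

Throughout we assume that

$$K\ge0,\quad \int_{-\infty}^{\infty}K(u)\,du=1,\quad \max_{1\le i\le n+1}(x_i-x_{i-1})\le \frac Cn,\quad h\to0,\quad nh\to\infty. \tag{1}$$

Convergence with probability one depends on how samples of different sizes are related. We say that the errors form a *sequence* if the $n$th sample uses the first $n$ terms of one i.i.d. sequence, as in Benedetti's Lemma 2. They form an *array* if all samples are defined on one probability space but no relation between them is assumed. We shall prove the following result under both readings.

**Theorem 1** (Benedetti, 1977, Theorem 3). *Let $g$ and $K$ be Lipschitz of orders $\alpha$ and $\beta$, with $K$ symmetric and square integrable, and let $h=n^{-\gamma}$ with $0<\gamma<\min\{\alpha,\beta/(1+\beta)\}$. Suppose further that $K$ is nondecreasing for $u<0$ and nonincreasing for $u>0$, and that $E\varepsilon^4<\infty$. Then, for each $x\in(0,1)$, $g_n(x)\to g(x)$ with probability one.*

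The first sentence of the theorem gives the conditions of Priestley and Chao. Here $\beta\le1$, since a density on the line cannot be constant, and so $\gamma<\frac12$.

Apart from (1), we shall require the kernel to satisfy just one of the following conditions.

**(L)** $|K(u)-K(v)|\le L|u-v|^\beta$ for all $u,v$, where $0<\beta\le1$ and $n^\beta h^{1+\beta}\to\infty$.

**(V)** $K$ has finite total variation $V$.

When $h=n^{-\gamma}$, the limit in (L) says exactly that $\gamma<\beta/(1+\beta)$.

Section 3 contains the whole proof of Theorem 1. Asymptotic normality is deduced in Section 4, and particular kernels are considered in Section 5.

## 3. Strong Convergence of $g_n(x)$

We first show that the weights are small and that they concentrate unit mass at $x$.

**Lemma 1.** *Assume (1), and either (L) or (V). Then $0\le a_{ni}\le B/(nh)$ for some constant $B$, and*

$$\sum_{i=1}^n a_{ni}f(x_i)\to f(x)$$

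*for every bounded function $f$ on $[0,1]$ which is continuous at $x$.*

*Proof.* The kernel is bounded: this is clear under (V), and under (L) we have $K(u)\le L+\int_u^{u+1}K\le L+1$. Hence we may take $B=C\sup K$.

Put $u_i=(x-x_i)/h$ and $I_i=[u_i,u_{i-1})$, so that $a_{ni}=|I_i|K(u_i)$. The intervals $I_1,\dots,I_n$ are disjoint, each has length at most $\eta=C/(nh)$, and their total length is at most $1/h$. Writing $p_{ni}=\int_{I_i}K$, we obtain

$$\sum_i|a_{ni}-p_{ni}|\le\sum_i\int_{I_i}|K(u_i)-K(u)|\,du\to0, \tag{2}$$

since the middle expression is at most $L\eta^\beta/h$ under (L) and at most $V\eta$ under (V).

It is therefore enough to consider $\sum_i p_{ni}f(x_i)=\int f_nK$, where $f_n$ equals $f(x_i)$ on $I_i$ and zero elsewhere. Since $u_0\to\infty$ and $u_n\to-\infty$, any fixed $u$ lies in some $I_i$ for all large $n$, and then $|x_i-x|\le h|u|+C/n$. Thus $f_n(u)\to f(x)$, and $\int f_nK\to f(x)$ by dominated convergence. ∎

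The second lemma deals with the errors.

**Lemma 2.** *Suppose that $|a_{ni}|\le b_n$ and $\sum_i|a_{ni}|\le A$, where $b_n$ is nonincreasing and $\sum b_n^2<\infty$. If the errors form a sequence, or form an array with $E|\varepsilon|^3<\infty$, then $Z_n=\sum_{i=1}^n a_{ni}\varepsilon_i\to0$ with probability one.*

*Proof.* Put $y_i=a_{ni}\varepsilon_i$ and write

$$Z_n^2=D_n+Q_n,\qquad D_n=\sum_i y_i^2,\qquad Q_n=2\sum_{i<j}y_iy_j.$$

By independence, the products $\varepsilon_i\varepsilon_j$ with $i<j$ are orthogonal and have second moment $\sigma^4$. Since $\sum_i a_{ni}^2\le Ab_n$, it follows that $EQ_n^2\le2\sigma^4A^2b_n^2$. For a sequence of errors, the series

$$\sum_{n=1}^\infty\left(Q_n^2+b_n^2\varepsilon_n^2\right) \tag{3}$$

therefore has finite expectation, and so converges with probability one. Whenever it converges, $Q_n\to0$. Moreover, for $n\ge m$,

$$D_n\le b_n^2\sum_{i\le m}\varepsilon_i^2+\sum_{i>m}b_i^2\varepsilon_i^2 .$$

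Letting $n\to\infty$ and then $m\to\infty$ gives $D_n\to0$, and hence $Z_n\to0$.

For an array, replace $b_n^2\varepsilon_n^2$ in (3) by $T_n+R_n$, where $T_n=\sum_i|y_i|^3$ and $R_n=\sum_{i\ne j}y_i^2y_j^2$. This term has expectation at most $(AE|\varepsilon|^3+A^2\sigma^4)b_n^2$, so the series again converges with probability one. Then $Q_n\to0$ and $D_n^2\le T_n^{4/3}+R_n\to0$. ∎

**Theorem 2.** *Assume (1), and either (L) or (V). Let $h\ge cn^{-\gamma}$ for some $c>0$ and $0<\gamma<\frac12$, and let $g$ be bounded on $[0,1]$ and continuous at $x\in(0,1)$. If the errors form a sequence, or form an array with $E|\varepsilon|^3<\infty$, then $g_n(x)\to g(x)$ with probability one.*

*Proof.* We have $g_n(x)=\sum_i a_{ni}g(x_i)+Z_n$. Lemma 1 with $f=g$ shows that the first term tends to $g(x)$, and with $f=1$ it shows that $\sum_i a_{ni}$ is bounded. Lemma 2 now applies with $b_n=(B/c)n^{\gamma-1}$. ∎

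Theorem 1 is a special case. Its hypotheses make $g$ bounded and continuous, and they imply (L), $\gamma<\frac12$ and $E|\varepsilon|^3<\infty$. For a sequence of errors, the conditions of Priestley and Chao alone give convergence with probability one. Sorting the design points at each $n$ does not affect this, since the hypotheses of Lemma 2 are unchanged when a row of weights is permuted.

The devices used above have precedents. The $p_{ni}$ are integrated-kernel weights of the kind used by Gasser and Müller (1979) and Cheng and Lin (1981). Inequality (2) is the usual error bound for a Riemann sum, and the last step of Lemma 1 is a form of the standard approximate identity argument (see Parzen, 1962).

Lemma 2 belongs to the theory of weighted sums developed by Chow (1966), Teicher (1985) and others; the elementary approach of Thrum (1987) is the closest in spirit. Separating a quadratic form into diagonal and cross terms is classical, and the treatment of $D_n$ for a sequence is Kronecker's lemma for nonnegative terms. For almost sure convergence of quadratic forms, see Wilmesmeier and Wright (1979) and Kleffe and Thrum (1983). No priority is claimed for these devices or for the statement of Lemma 2. Our contribution is the short route they give to Theorem 1.

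## 4. Asymptotic Normality

Inequality (2) also shows that no single observation dominates the variance, which is all that normality requires.

**Theorem 3.** *Assume (1), either (L) or (V), and $0<\sigma^2<\infty$. Suppose that $nh^2\to\infty$, or that $x_i-x_{i-1}\ge d/n$ for a constant $d>0$ and $i=1,\dots,n$. Then, for each $x\in(0,1)$,*

$$\frac{g_n(x)-Eg_n(x)}{\{\operatorname{var}g_n(x)\}^{1/2}}\to N(0,1)\quad\text{in distribution.}$$

*Proof.* Choose $M$ with $\int_{-M}^M K>\frac12$, and let $J$ be the set of $i$ for which $I_i$ meets $[-M,M]$. For large $n$ these intervals cover $[-M,M]$, so (2) gives $\sum_{i\in J}a_{ni}\ge\frac12$. By the Cauchy–Schwarz inequality, $v_n=\sum_i a_{ni}^2\ge1/(4|J|)$. Hence

$$r_n=\max_i a_{ni}^2/v_n\le4B^2|J|/(nh)^2 .$$

We always have $|J|\le n$, and the lower bound on the spacings gives $|J|\le2+2Mnh/d$. Thus $r_n\to0$ under either hypothesis. For every $t>0$,

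$$\frac1{\sigma^2v_n}\sum_i E\left[a_{ni}^2\varepsilon_i^2;\ a_{ni}^2\varepsilon_i^2>t\sigma^2v_n\right]\le\sigma^{-2}E\left[\varepsilon^2;\ \varepsilon^2>t\sigma^2/r_n\right]\to0 .$$

This is Lindeberg's condition for the independent centred variables $a_{ni}\varepsilon_i$, whose sum has variance $\sigma^2v_n$. The result follows from Lindeberg's central limit theorem. ∎

The reduction to $r_n\to0$ is the familiar criterion of Hájek and Šidák (1967). Benedetti's Theorem 2 assumes the lower bound on the spacings and a continuous kernel with the monotonicity stated in Theorem 1. Such a kernel satisfies (V) with $V=2K(0)$, so her theorem follows without its third moment.

## 5. Admissible Kernels and Bandwidths

All seven kernels tabulated by Benedetti satisfy (V). The uniform, triangular, normal, double exponential, quadratic and Cauchy kernels are bounded and unimodal. The Fejér kernel $(1-\cos u)/(\pi u^2)$ is smooth, and its derivative is $O(u^{-2})$ at infinity. Theorems 2 and 3 therefore include the uniform kernel, which is not Lipschitz, and need no separate argument for the Fejér kernel, which is not unimodal.

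For each of these kernels, both theorems allow $h=cn^{-\gamma}$ with any $0<\gamma<\frac12$, including the usual choice $\gamma=\frac15$. The conclusions concern one interior point at a time. We have not reconsidered Benedetti's bound on the error of the normal approximation, or her discussion of the kernel which minimizes the asymptotic mean square error.
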